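# An Exact Convergence Criterion for Regularization by Denoising via Fixed-Point Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED-PRO solves an inverse problem by minimizing a data term over the fixed points of a denoiser. Each iteration uses one gradient step and one denoiser call. Its convergence theory assumes a continuous demicontractive denoiser. In this paper, we determine which denoisers can actually be used. We introduce a friction coefficient $\kappa\in[0,1]$, which measures how strongly a denoiser resists motion along its fixed-point set. Consider any denoiser with bounded range, and allow gradient errors that average out. We prove that the iteration approaches the solution set for every smooth convex data term if and only if three conditions hold: the fixed-point set is convex, the relaxed denoiser has no nontrivial bounded two-sided limit orbit, and $\kappa=0$. For small positive $\kappa$, we determine the worst limiting error on strongly convex problems up to a factor close to two. Finally, we show that zero friction is also the exact condition for stationarity on nonconvex semialgebraic fixed-point sets.

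## 1. Introduction

Recovering an image from degraded measurements requires prior information, and a good denoiser carries much of it. The Plug-and-Play Prior (PnP) [19] uses a denoiser in place of a proximal operator. Regularization by Denoising (RED) [18] builds a penalty from the denoising residual. Reehorst and Schniter [16] showed that the residual is the gradient of such a penalty only if the denoiser has a symmetric Jacobian.

Cohen, Elad and Milanfar [4] avoided this requirement with RED-PRO, which minimizes the data term over the fixed-point set of the denoiser. Their algorithm is hybrid steepest descent (HSD). Their main theorem asserts its convergence for continuous demicontractive denoisers, smooth convex data terms and diminishing step sizes. It builds on work of Ogura and Yamada [15, 20].

This theory has been extended mainly by enlarging the class of objectives. Iiduka [8] treated nonsmooth convex objectives, and Iiduka and Sakai [9] treated stochastic problems on manifolds. Both works use quasi-nonexpansive operators. Merchav and Sabach [14] obtained rates for a nonconvex objective over the solution set of a convex problem.

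Other works allow nonconvex geometry by imposing different structure on the operator. Luke, Thao and Tam [13] studied expansive fixed-point iterations without an outer objective. Landing methods [1] use an explicitly known manifold, and gradient-step denoisers [7] use an explicit potential. Davis *et al.* [5] allowed semialgebraic constraints, given exact projections. Kharitenko *et al.* [11] obtained approximate stationarity on a smooth manifold when the denoiser is $C^1$-close to the projection, using its Jacobian in the algorithm.

All of these results give sufficient conditions on the operator. To our knowledge, no necessary and sufficient condition was known. Our main contributions are the following.

- We characterize the denoisers for which the convergence theorem of RED-PRO holds in the presence of gradient errors that average out (Theorem 4.1). No continuity, Fejér monotonicity or error bound is assumed. The resulting class strictly contains the continuous demicontractive denoisers. Its central condition, zero friction, is local. For smooth nondegenerate denoisers, we compute the friction coefficient from the Jacobian.
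- We describe what happens when the conditions are relaxed. For each denoiser with friction $\kappa<1$, the worst normalized limiting error on strongly convex problems lies between $\kappa$ and $2\kappa/(1-\kappa)$ (Theorem 4.3). On nonconvex fixed-point sets, which may have singular points, zero friction characterizes convergence to the stationary set (Theorem 4.4).

In addition, we correct the statement in [4]. Under its hypotheses the iterates can be unbounded, or bounded and divergent. The valid conclusion concerns the cluster points of bounded sequences.

Section 2 describes the problem and the algorithm. Section 3 introduces friction and computes it for several families of denoisers. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

We first recall RED-PRO, and then collect the tools we need from nonsmooth analysis.

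### 2.1. Inverse Problems

A denoiser is any map $f:\mathbb R^n\to\mathbb R^n$ whose fixed-point set $C=\operatorname{Fix}(f)$ is nonempty. Given a locally Lipschitz data term $\ell:\mathbb R^n\to\mathbb R$, the RED-PRO problem is

$$\min_x\ \ell(x)\quad\text{s.t.}\quad x\in C. \tag{2.1}$$

The usual example is $\ell(x)=\frac12\|Hx-y\|^2$. We write $\ell_y(x)=\frac12\|x-y\|^2$ for the case $H=I$. Throughout, $\alpha\in(0,1]$ is fixed and

$$T=(1-\alpha)\,\mathrm{Id}+\alpha f$$

is the relaxed denoiser, so $\operatorname{Fix}(T)=C$. Open balls are denoted by $B(z,\delta)$, and $P_A$ is the projection onto a closed convex set $A$.

### 2.2. Hybrid Steepest Descent (HSD)

Let $\partial\ell$ be the Clarke subdifferential. We study the iteration

$$x_{k+1}=T(x_k+e_k),\qquad e_k=-\mu_k(g_k+\xi_k),\qquad g_k\in\partial\ell(x_k), \tag{2.2}$$

where $\xi_k$ is a gradient error. Put $t_k=\sum_{i<k}\mu_i$.

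**Definition 2.1.** A *run* for $\ell$ is a sequence (2.2), with any initial point, that satisfies:

- **(S)** $\mu_k\ge0$, $\mu_k\to0$ and $\sum_k\mu_k=\infty$.
- **(E)** There are $M\geq 0$ and $\eta_k\to0$ such that, whenever $k<m$ and $t_m-t_k\le1$,
$$\Big\|\sum_{i=k}^{m-1}\mu_i\xi_i\Big\|\le\eta_k,\qquad \sum_{i=k}^{m-1}\mu_i\|\xi_i\|\le M(t_m-t_k)+\eta_k .$$

The run is *exact* if $\xi_k\equiv0$.

The first inequality in (E) is the condition of Kushner and Clark [12]. Condition (E) holds if $\xi_k\to0$. It also holds if $(\xi_k)$ is bounded and $\sum\mu_k\xi_k$ converges. By martingale convergence, it holds almost surely for martingale differences with bounded conditional second moments and deterministic square-summable steps. Every bounded run has $e_k\to0$.

Recall that $f$ is *$d$-demicontractive*, where $d\in[0,1)$, if

$$\tfrac{1-d}{2}\|x-f(x)\|^2\le\langle x-f(x),\,x-z\rangle\qquad\text{for all }x\in\mathbb R^n,\ z\in C. \tag{2.3}$$

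The diminishing step size theorem of [4] concerns exact runs. It assumes that $f$ is continuous and $d$-demicontractive, that $\alpha<(1-d)/2$, and that $\ell$ is convex with Lipschitz gradient.

### 2.3. Stationary Points

Let $C$ be closed and $z\in C$. A *proximal normal* at $z$ is a nonnegative multiple of a vector $x-z$, where $z$ is a nearest point of $C$ to $x$. The Clarke normal cone $N(z)$ is the closed convex hull of all limits of proximal normals at points tending to $z$. Its polar $K(z)$ is the Clarke tangent cone. For convex $C$, the cone $K(z)$ is the closure of the cone generated by $C-z$. By Moreau's decomposition,

$$D_z(w):=\operatorname{dist}(w,N(z))=\max\{\langle v,w\rangle: v\in K(z),\ \|v\|\le1\}=\|P_{K(z)}w\|. \tag{2.4}$$

Thus $D_z$ is sublinear and $1$-Lipschitz, and it equals the norm on $K(z)$. A point $z\in C$ is *stationary* if $0\in\partial\ell(z)+N(z)$.

A *limit direction* of a set $A$ at $z$ is a limit of vectors $(a_j-z)/\|a_j-z\|$ with $a_j\in A\setminus\{z\}$ and $a_j\to z$.

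**Definition 2.2.** A closed set $C$ is *piecewise regular* if it is a countable union of closed sets $C_l$ such that, for each $z\in C_l$, every limit direction of $C_l$ at $z$ lies in $K(z)$.

The data term $\ell$ is *admissible* if its values at stationary points form a set with empty interior, and if it obeys the following chain rule. For every Lipschitz curve $X$ and almost every $s$, we have $(\ell\circ X)'(s)=\langle g,\dot X(s)\rangle$ for all $g\in\partial\ell(X(s))$.

**Proposition 2.3.** *Let $C$ be closed. If $C$ and $\ell$ are both convex, or both semialgebraic, then $C$ is piecewise regular and $\ell$ is admissible.*

*Proof.* Convex functions and locally Lipschitz semialgebraic functions obey the chain rule [5, Section 5]. In the convex case one piece suffices, and all stationary points are minimizers.

In the semialgebraic case, apply the projection formula of [3] to $\ell$ and to the indicator of $C$. It gives a finite partition of $C$ into $C^{n+1}$ manifolds $\mathcal M$ on which $\ell$ is $C^{n+1}$, with two properties at each $z\in\mathcal M$. First, $N(z)$ is orthogonal to the tangent space of $\mathcal M$. Second, every element of $\partial\ell(z)$ projects onto this space as the gradient of $\ell|_{\mathcal M}$.

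Each $\mathcal M$ is a countable union of compact sets, which serve as pieces. A stationary point in $\mathcal M$ is critical for $\ell|_{\mathcal M}$, so the stationary values are null by Sard's theorem. ∎

## 3. Friction

A denoiser used in (2.2) must bring the iterates to $C$, and it must let them move freely along $C$. We formalize these two requirements and then verify them for concrete families.

### 3.1. Fixed-Point Theory

**Definition 3.1 (Settling).** A *limit orbit* is a bounded sequence $(z_j)_{j\in\mathbb Z}$ such that each pair $(z_j,z_{j+1})$ lies in the closure of the graph of $T$. The map $T$ is *settling* if every limit orbit is constant and lies in $C$.

For continuous $T$, this says that every bounded two-sided orbit is constant.

**Proposition 3.2.** *Assume one of the following.*

1. *$T$ is settling.*
2. *$T$ is continuous, and there is a continuous $V$ such that $V(Tx)<V(x)$ for $x\notin C$ and $V(C)$ has empty interior.*

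*Then $C$ is closed, and every bounded run satisfies $x_{k+1}-x_k\to0$ and $\operatorname{dist}(x_k,C)\to0$.*

*Proof.* See Appendix A.1.

**Definition 3.3 (Friction).** Let $C$ be closed and $z\in C$. The *friction coefficient* $\kappa(z)$ is the infimum of all $\epsilon>0$ with the following property. For every unit vector $v\in K(z)$, there are a ball $B$ centered at $z$ and an $\epsilon$-Lipschitz function $\psi:B\to\mathbb R$ such that

$$\langle v,\,x-Tx\rangle\le\psi(x)-\psi(Tx)\qquad\text{whenever }x,\,Tx\in B. \tag{3.1}$$

We put $\kappa=\sup_{z\in C}\kappa(z)$ and call $T$ *frictionless* if $\kappa=0$.

The choice $\psi=\langle v,\cdot\rangle$ shows that $\kappa\le1$. It suffices to check (3.1) for a dense set of unit vectors in $K(z)$, since a small change in $v$ is absorbed by adding a linear function to $\psi$.

The name comes from a dual description. A *chain* is a sequence $x_0,\dots,x_m$, with $m\ge1$, together with *pushes* $e_i$ such that $x_{i+1}=T(x_i+e_i)$. Its *net push* is $w=\sum e_i$ and its *cost* is $c=\sum\|e_i\|$. It lies in $B$ if all the points $x_i$ and $x_i+e_i$ do. It is a *cycle* if $x_m=x_0$. To *restart* a chain at $x'$, we replace $x_0$ by $x'$ and $e_0$ by $e_0+x_0-x'$. This leaves all later points unchanged.

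**Proposition 3.4.** *Let $C$ be closed and $z\in C$. With the convention $\sup\emptyset=0$,*

$$\kappa(z)=\lim_{\delta\downarrow0}\ \sup\big\{D_z(w)/c:\ \text{cycles in }B(z,\delta)\text{ with }c>0\big\}. \tag{3.2}$$

*Consequently, for each $\epsilon>\kappa(z)$ there is $\delta>0$ such that every chain in $B(z,\delta)$ satisfies*

$$D_z(w+x_0-x_m)\le\epsilon\,\big(c+\|x_0-x_m\|\big). \tag{3.3}$$

*Proof.* See Appendix A.2.

Thus $\kappa(z)$ is the largest net tangential push, per unit cost, against which the denoiser can hold the iterates near $z$.

### 3.2. Frictionless Denoisers

We start with the denoisers of [4].

**Proposition 3.5.** *Let $f$ be continuous and $d$-demicontractive, and let $\alpha<1-d$. Then $C$ is closed and convex, and $T$ is settling and frictionless.*

*Proof.* Closedness and convexity are known; see [4, Section 3.1]. By (2.3), every $p\in C$ satisfies

$$\|Tx-p\|^2\le\|x-p\|^2-\alpha(1-d-\alpha)\|x-f(x)\|^2 .$$

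Along a limit orbit, $\|z_j-p\|$ is therefore nonincreasing. It is also bounded, so $z_j-f(z_j)\to0$ as $j\to-\infty$. Hence any cluster point $q$ of $z_j$ as $j\to-\infty$ is fixed. Taking $p=q$ gives $z_j=q$ for all $j$.

Now let $z\in C$, and let $v$ be a unit vector with $p=z+sv\in C$ for some $s>0$. Such vectors are dense among the unit vectors of $K(z)$. Expanding $\|Tx-p\|^2\le\|x-p\|^2$ gives (3.1) with $\psi(x)=\|x-z\|^2/(2s)$. This function is $(\delta/s)$-Lipschitz on $B(z,\delta)$, so $\kappa(z)=0$. ∎

The next family includes discontinuous denoisers, such as keeping the largest wavelet coefficients or truncating a singular value decomposition.

**Proposition 3.6.** *If $f(x)$ is a nearest point to $x$ in a nonempty closed set, then $T$ is settling and frictionless.*

*Proof.* The closed set equals $C$. Put $\rho=\operatorname{dist}(\cdot,C)$. Then

$$\rho(Tx)=(1-\alpha)\rho(x),\qquad \|x-Tx\|=\rho(x)-\rho(Tx).$$

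Both identities pass to the closure of the graph. The first forces $\rho=0$ along a limit orbit, and the second then makes the orbit constant.

The vector $x-Tx$ is a proximal normal at $f(x)$, and $f(x)\to z$ as $x\to z\in C$. So for $v\in K(z)$ and $\epsilon>0$, we have $\langle v,x-Tx\rangle\le\epsilon\|x-Tx\|$ near $z$. Take $\psi=\epsilon\rho$. ∎

For smooth denoisers, friction is determined by an angle.

**Proposition 3.7.** *Let $C$ be closed. Suppose that near $z\in C$ the map $f$ is $C^1$ and $C$ is a $C^1$ manifold of dimension $r$. Suppose also that $\nabla T(z)$ has exactly $r$ eigenvalues on the unit circle, counted with algebraic multiplicity. Let $K$ be the tangent space at $z$, and let $R=\operatorname{ran}(I-\nabla f(z))$. Then*

$$\kappa(z)=\|P_KP_R\|.$$

*In particular, $\kappa(z)=0$ if and only if $\nabla f(z)^{\top}v=v$ for all $v\in K$.*

*Proof.* See Appendix A.3.

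Since $\nabla f(z)v=v$ on $K$, this condition is weaker than the Jacobian symmetry needed by RED. It is required only at fixed points, and it places no bound on the norm of the Jacobian.

## 4. RED-PRO with General Denoisers

We first characterize the denoisers for which HSD solves (2.1) globally. We then allow positive friction and nonconvex fixed-point sets.

### 4.1. The Exact Criterion

**Theorem 4.1 (Diminishing Step Size).** *Let $f$ be any denoiser, and consider the conditions*

- **(H1)** *$C$ is closed and convex;*
- **(H2)** *$T$ is settling;*
- **(H3)** *$T$ is frictionless.*

*The following statements hold.*

**(a)** *Under (H1)–(H3), for every convex $\ell$, all cluster points of every bounded run are optimal solutions of (2.1).*

**(b)** *Conversely, suppose that for every $y$, every run for $\ell_y$ is bounded and has only optimal cluster points. Then (H1)–(H3) hold.*

**(c)** *If $f$ has bounded range, then all runs for convex data terms with Lipschitz gradient are bounded. All cluster points of all these runs are optimal if and only if (H1)–(H3) hold.*

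*Proof.* See Appendix A.6.

In (a), the distance from $x_k$ to the solution set tends to zero, and the whole sequence converges when the solution is unique. Part (c) applies to every denoiser whose output is clipped to a range of pixel values.

The proof of (b) uses runs with bounded gradient errors. We do not claim that (H1)–(H3) are necessary when only exact runs are considered.

#### 4.1.1. Demicontractive denoisers as a special case

**Corollary 4.2.** *Let $f$ be continuous and $d$-demicontractive, let $\alpha<1-d$, and let $\ell$ be convex. Then every bounded run approaches the solution set of (2.1).*

*Proof.* Combine Proposition 3.5 with Theorem 4.1(a). ∎

This recovers the theorem of [4] in its corrected form. Section 5.1 shows that the correction is needed. Section 5.2 shows that Theorem 4.1 covers strictly more denoisers.

### 4.2. Relaxed Conditions

A learned denoiser is unlikely to have exactly zero friction. The next theorem shows that $\kappa$ governs the resulting error.

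**Theorem 4.3 (Positive Friction).** *Assume (H1), (H2) and $\kappa<1$. Let $\ell$ be convex, and $\sigma$-strongly convex on $C$, and let $x^*$ solve (2.1). Every bounded run with $\limsup_k\|g_k+\xi_k\|\le G$ satisfies*

$$\limsup_{k\to\infty}\|x_k-x^*\|\le\frac{2\kappa}{1-\kappa}\cdot\frac G\sigma .$$

*For each such denoiser, the statement becomes false if $2\kappa/(1-\kappa)$ is replaced by a number smaller than $\kappa$.*

*Proof.* See Appendix A.7.

Next we drop convexity of $C$. As observed in [4], natural images do not form a convex set.

**Theorem 4.4 (Nonconvex Fixed-Point Sets).** *Let $T$ satisfy either hypothesis of Proposition 3.2, and let $C$ be piecewise regular.*

**(a)** *If $T$ is frictionless and $\ell$ is admissible, then along every bounded run $\ell(x_k)$ converges and all cluster points are stationary.*

**(b)** *If $T$ is not frictionless, then for some $y$, a run for $\ell_y$ converges to a nonstationary point.*

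*Proof.* See Appendix A.5.

When $T$ is an exact projection and the data are semialgebraic, part (a) is essentially the result of Davis *et al.* [5].

**Corollary 4.5.** *Let $T$ satisfy either hypothesis of Proposition 3.2, and let $C$ be semialgebraic. Then $T$ is frictionless if and only if all bounded runs for all semialgebraic data terms have only stationary cluster points. In that case, for each semialgebraic $\ell$ and almost every $b\in\mathbb R^n$, every bounded run for $\ell-\langle b,\cdot\rangle$ converges.*

*Proof.* The equivalence follows from Proposition 2.3 and Theorem 4.4. By Sard's theorem, for almost every $b$, the function $\ell-\langle b,\cdot\rangle$ has only nondegenerate critical points on each manifold in the proof of Proposition 2.3. Its stationary set is then countable. The cluster set of a bounded sequence with $x_{k+1}-x_k\to0$ is connected, so it is a single point. ∎

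## 5. Examples

### 5.1. Convergence

The following two examples satisfy all hypotheses of the diminishing step size theorem of [4], with $d=0$ and $\alpha=1/3$. Both are exact runs with $x_0=0$ and $\mu_0=1$.

*An unbounded run.* On $\mathbb R$, let $f(x)=x-xe^{-x^2}$ and $\ell(x)=-x$. Then $C=\{0\}$ and $|f(x)|\le|x|$. Put $u_k=\sqrt{k+1}$ and

$$\mu_{k+1}=u_{k+1}-T(u_k)=u_{k+1}-u_k+\tfrac13u_ke^{-u_k^2}.$$

These steps satisfy (S), and $x_{k+1}=T(u_k)\to\infty$.

*A bounded divergent run.* Let $\pi$ be the projection onto $[-1,1]$. On $\mathbb R^2$, let $\ell(a,b)=-b$ and $f(a,b)=(\pi(a)+h(b),0)$, where $h$ is continuous and $|h(b)|\le\min(b^2,1)/5$. Then $C=[-1,1]\times\{0\}$. For $z\in C$,

$$\|f(a,b)-z\|^2\le(a-z_1)^2+5|h(b)|\le\|(a,b)-z\|^2,$$

which is (2.3) with $d=0$.

Put $u_k=(k+1)^{-1/2}$ and $\mu_k=u_k-\frac23u_{k-1}$ for $k\geq1$. Then (S) holds, $b_k+\mu_k=u_k$, and $a_{k+1}=a_k+h(u_k)/3$ as long as $|a_k|\le1$. Choose $h(u_k)=\pm\frac1{5(k+1)}$, with signs that make $a_k$ alternately pass $\frac12$ and $-\frac12$. This is possible because the harmonic series diverges.

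To define $h$ everywhere, interpolate the signs by a continuous $\phi:(0,\infty)\to[-1,1]$. Set $h(b)=\phi(b)\min(b^2,1)/5$ for $b>0$, and $h(b)=0$ otherwise. The resulting run is bounded and does not converge.

### 5.2. Denoisers with and without Friction

*Frictionless but not demicontractive.* Let $f(a,b)=(a+|b|^{3/2},0)$, so $C=\mathbb R\times\{0\}$. The map $T$ multiplies $b$ by $1-\alpha$, so it is settling. It is frictionless by Proposition 3.7, and Theorem 4.1(a) applies. However, for $x=(a,b)$ and $z\in C$,

$$\langle x-f(x),x-z\rangle=b^2-|b|^{3/2}(a-z_1).$$

This is negative whenever $a>z_1$ and $b\neq0$ is small. Hence no relaxation of $f$ is demicontractive on any neighborhood of any fixed point.

*Friction with exact gradients.* Let $f(a,b)=(a+b\tan\theta,0)$, where $0<\theta<\pi/2$. Conditions (H1) and (H2) hold, and Proposition 3.7 gives $\kappa=\sin\theta$. The map $T$ preserves $a+b\tan\theta$ and contracts $b$. So every exact run for $\ell_y$ converges to $f(y)$, whereas the solution is $(y_1,0)$. The error is exactly $\kappa G$, where $G=\|f(y)-y\|$ is the limiting gradient norm. Oblique limiting motion of this kind is familiar from the work of Katzenberger [10].

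*Jacobian symmetry is not enough.* Let $f=\mathrm{Id}-\nabla\varphi$ with $\varphi(a,b)=b^2(a^2+b^2)$. Again $C=\mathbb R\times\{0\}$. For $u=(s,s)$, the one-step cycle at $Tu$ has push $u-Tu=\alpha s^3(2,6)$. By (3.2), $\kappa(0)\ge1/\sqrt{10}$. Thus the spectral hypothesis in Proposition 3.7 cannot be dropped.

## 6. Conclusion

Demicontractivity supplies three separate properties: a convex constraint, attraction to that constraint, and zero friction. We showed that these properties are exactly what RED-PRO needs when gradient errors are allowed. The friction coefficient also controls the limiting error of an imperfect denoiser, and it decides stationarity on nonconvex image models.

Our results are asymptotic, and rates would require quantitative versions of (H2) and (H3). A characterization for exact runs alone remains open. It would also be useful to learn whether penalizing the quantity $\|P_KP_R\|$ of Proposition 3.7 during training improves reconstructions.

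## Appendix A. Proofs

### A.1. Proof of Proposition 3.2

Suppose $T$ is settling. A constant sequence in $\overline C$ is a limit orbit, so $C$ is closed. Any sequence of indices tending to infinity has a subsequence $k_j$ such that $x_{k_j+i}\to z_i$ for every $i\in\mathbb Z$. Since $e_k\to0$, the sequence $(z_i)$ is a limit orbit. Hence $z_0=z_1\in C$, which proves both limits.

Under the second hypothesis, $C$ is closed by continuity. Suppose $V(x_k)$ does not converge. Choose $c\notin V(C)$ strictly between its lower and upper limits. Then $V(x_k)\le c<V(x_{k+1})$ for infinitely many $k$. A cluster point $z$ along these indices satisfies $V(z)\le c\le V(Tz)$. So $z\in C$ and $V(z)=c$, a contradiction.

Thus $V(x_k)$ converges. Every cluster point $z$ then satisfies $V(Tz)=V(z)$ and is fixed. Along any subsequence converging to $z$, we get $x_{k+1}-x_k\to Tz-z=0$. ∎

### A.2. Proof of Proposition 3.4

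The construction of $\psi$ below adapts Rockafellar's potential for cyclically monotone operators [17]. A related duality between chains and Lipschitz Lyapunov functions appears in [6].

Let $\kappa'$ denote the right side of (3.2). Take $\epsilon>\kappa(z)$ and $\eta>0$. Choose a finite $\eta$-net of the unit vectors of $K(z)$, and a ball on which (3.1) holds for all its members. Consider a cycle in this ball and put $u_i=x_i+e_i$. For each $v$ in the net,

$$\langle v,w\rangle=\sum_i\langle v,u_i-Tu_i\rangle\le\sum_i\big(\psi(u_i)-\psi(x_{i+1})\big)=\sum_i\big(\psi(u_i)-\psi(x_i)\big)\le\epsilon c .$$

Since $\|w\|\le c$, (2.4) gives $D_z(w)\le(\epsilon+\eta)c$. Hence $\kappa'\le\kappa(z)$.

Conversely, take $\epsilon>\kappa'$ and a ball $B=B(z,\delta)$ in which every cycle satisfies $D_z(w)\le\epsilon c$. Restarting a chain at its own endpoint produces a cycle, and this proves (3.3). For a unit vector $v\in K(z)$ and $x\in B$, define

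$$\psi(x)=\sup\big\{\langle v,w+x_0-x_m\rangle-\epsilon c:\ \text{chains in }B\text{ with }x_0=x\big\}.$$

Such chains exist, since $x$ can be pushed to $z$. By (3.3), $\psi\le2\epsilon\delta$.

Restarting at $x'$ preserves $w+x_0-x_m$ and changes $c$ by at most $\|x-x'\|$. So $\psi$ is $\epsilon$-Lipschitz. If $x,Tx\in B$, every chain from $Tx$ can be preceded by the step $x\mapsto Tx$ with zero push. This gives $\psi(x)\ge\langle v,x-Tx\rangle+\psi(Tx)$. Hence $\kappa(z)\le\kappa'$. ∎

### A.3. Proof of Proposition 3.7

Put $J=\nabla T(z)$, so $R=\operatorname{ran}(I-J)$. For $w=(I-J)b\ne0$ and $u=z+sb$, the one-step cycle at $Tu$ has push $sw+o(s)$. By (3.2), $\kappa(z)\ge\|P_Kw\|/\|w\|$. Thus $\kappa(z)\ge\|P_KP_R\|$.

For the reverse inequality, note that $J$ is the identity on $K$. The spectral hypothesis then gives $\mathbb R^n=K\oplus R$, and $J|_R$ has no eigenvalue on the unit circle. Split $b\in R$ into its stable and unstable components $b_s$ and $b_u$, and define

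$$W(b)=\sum_{i\ge0}\|J^ib_s\|-\sum_{i\ge1}\|J^{-i}b_u\|.$$

This function is Lipschitz, and $W(b)-W(Jb)=\|b_s\|+\|b_u\|\ge\|b\|$.

Near $z$, the set $C$ consists of the points $z+a+\phi(a)$, where $a\in K$ and $\phi$ is a $C^1$ map into $R$ with $\phi(0)=0$ and $\nabla\phi(0)=0$. For $x=z+a+b$ with $a\in K$ and $b\in R$, put $h(x)=b-\phi(a)$. The point $x-h(x)$ is fixed by $T$, and $h$ vanishes there. Moreover, $\nabla h(z)$ is the identity on $R$. Expanding $T$ and $h$ about $x-h(x)$ gives, as $x\to z$,

$$x-Tx=(I-J)h(x)+o(\|h(x)\|),\qquad h(Tx)=Jh(x)+o(\|h(x)\|).$$

Hence $W(h(x))-W(h(Tx))\ge\frac12\|h(x)\|$ near $z$. For a unit vector $v\in K$, we also have $\langle v-P_Rv,\,x-Tx\rangle=o(\|h(x)\|)$.

So for every $\eta>0$, inequality (3.1) holds near $z$ with $\psi=\langle P_Rv,\cdot\rangle+\eta\,W\circ h$. Its Lipschitz constant is at most $\|P_RP_K\|+O(\eta)$. Since $\|P_RP_K\|=\|P_KP_R\|$, the formula follows. Finally, $K\perp R$ means that $(I-\nabla f(z))^{\top}$ vanishes on $K$. ∎

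### A.4. Two Lemmas

The first lemma follows the differential inclusion method [2, 5, 12]. That method normally relies on a bound for the length of the path of the iterates. Here we have no such bound, because $\|x_{k+1}-x_k\|$ need not be $O(\|e_k\|)$. We obtain compactness and the Lipschitz property from (3.3) instead.

**Lemma A.1.** *Let $T$ satisfy either hypothesis of Proposition 3.2, let $C$ be piecewise regular, and let $\kappa<1$. Consider a bounded run with cluster set $\Omega$. Let $G$ satisfy*

$$\sum_{i=k}^{m-1}\|e_i\|\le G(t_m-t_k)+o(1)\quad\text{as }k\to\infty,\text{ uniformly for }t_m-t_k\le1. \tag{A.1}$$

*(By (E), $G=M+\sup_k\|g_k\|$ is one such constant.) Then the following hold.*

**(i)** *If $k_j\le m_j$, $k_j\to\infty$ and $t_{m_j}-t_{k_j}\to0$, then $x_{m_j}-x_{k_j}\to0$.*

**(ii)** *Let $k_j\to\infty$ and $x_{k_j}\to p$. Put $\iota(t)=\max\{k:t_k\le t\}$ and $X_j(s)=x_{\iota(t_{k_j}+s)}$. A subsequence of $(X_j)$ converges uniformly on $\mathcal I=[-\frac13,\frac13]$ to a Lipschitz curve $X:\mathcal I\to\Omega$ with $X(0)=p$. There is a measurable $g$ such that, almost everywhere,*

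$$g\in\partial\ell(X),\qquad \dot X\perp N(X),\qquad D_X(-g-\dot X)\le\frac{2\kappa G}{1-\kappa}. \tag{A.2}$$

*Proof.* By Proposition 3.2, $\Omega\subset C$ and $x_{k+1}-x_k\to0$. Fix $\epsilon\in(\kappa,1)$.

*Step 1: proof of (i).* Suppose (i) fails. After extraction, $x_{k_j}\to p$ and $x_{m_j}\to q\ne p$. Let $\Gamma$ be the set of all subsequential limits of sequences $x_{i_j}$ with $k_j\le i_j\le m_j$. It is a closed subset of $C$ containing $q$.

Apply Baire's theorem to the locally compact set $\Gamma\setminus\{p\}$. It gives a point $z\in\Gamma$, a radius $0<r<\|z-p\|$ and a piece $C_l$ with $\Gamma\cap B(z,r)\subset C_l$. Decrease $r$ so that (3.3) holds in $B(z,r)$. Along a subsequence, $x_{b_j}\to z$ with $k_j\le b_j\le m_j$.

Fix $\rho\in(0,r)$. For large $j$, let $a_j$ be the last index in $[k_j,b_j]$ with $\|x_{a_j}-z\|\ge\rho$. Since successive differences vanish, $\|x_{a_j}-z\|\to\rho$. A subsequence of $x_{a_j}$ therefore converges to a point $q_\rho\in\Gamma\cap B(z,r)\subset C_l$ at distance $\rho$ from $z$.

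For large $j$, the chain from $x_{a_j}$ to $x_{b_j}$ lies in $B(z,r)$. Its cost tends to zero by (A.1). So (3.3) gives $D_z(q_\rho-z)\le\epsilon\rho$. Letting $\rho\downarrow0$ produces a limit direction $v$ of $C_l$ at $z$ with $D_z(v)\le\epsilon$. But $v\in K(z)$, so $D_z(v)=1$. This is a contradiction.

*Step 2: a continuous limit.* We have $0\le t-t_{\iota(t)}<\mu_{\iota(t)}\to0$ as $t\to\infty$. By (i), $X_j(0)\to p$, and $X_j(s_j)-X_j(s'_j)\to0$ whenever $s_j-s'_j\to0$. The functions $X_j$ are thus bounded and asymptotically equicontinuous. By the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous $X:\mathcal I\to\Omega$.

The functions $s\mapsto g_{\iota(t_{k_j}+s)}$ are uniformly bounded, so we may assume that they converge weakly in $L^2(\mathcal I)$ to some $g$. The map $\partial\ell$ is upper semicontinuous with compact convex values. By Mazur's lemma, $g(s)\in\partial\ell(X(s))$ almost everywhere.

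Let $a<s$ in $\mathcal I$, and consider the chain from $X_j(a)$ to $X_j(s)$. By (E), its net push tends to $-\int_a^sg$. By (A.1), its cost is at most $G(s-a)+o(1)$. In particular, $\|g\|\le G$ almost everywhere.

Now fix $s$. If $a<s$ is close enough to $s$, then for large $j$ this chain lies in the ball around $X(s)$ given by Proposition 3.4. Passing to the limit in (3.3) yields

$$D_{X(s)}\Big(X(a)-X(s)-\int_a^sg\Big)\le\epsilon\big(G(s-a)+\|X(a)-X(s)\|\big). \tag{A.3}$$

*Step 3: the limit is Lipschitz.* Choose $\Lambda>0$ with $\epsilon+2G/\Lambda<1$, and put $E_l=X^{-1}(C_l)$. We claim that each $s\in E_l$ satisfies

$$\|X(a)-X(s)\|\le\Lambda(s-a) \tag{A.4}$$

for all $a\in E_l$ with $a<s$ close enough to $s$.

Otherwise (A.4) fails along a sequence $a_i\uparrow s$ in $E_l$. Divide (A.3) by $\|X(a_i)-X(s)\|$ and extract a limit. This gives a limit direction $v$ of $C_l$ at $X(s)$ with $D_{X(s)}(v)\le\epsilon+2G/\Lambda<1$, which is impossible.

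For each integer $q\geq1$, let $E_{l,q}$ be the set of $s\in E_l$ for which (A.4) holds for all $a\in E_l\cap(s-1/q,s)$. These sets are closed and cover $\mathcal I$. The map $X$ is $\Lambda$-Lipschitz on each subset of $E_{l,q}$ of diameter less than $1/q$. Thus any interval $[a,b]\subset\mathcal I$ is a countable disjoint union of Borel sets on which $X$ is $\Lambda$-Lipschitz.

It follows that, for a unit vector $u$, the image of $[a,b]$ under $\langle u,X\rangle$ has Lebesgue measure at most $\Lambda(b-a)$. By continuity, this image is an interval. Hence $|\langle u,X(b)-X(a)\rangle|\le\Lambda(b-a)$, and $X$ is Lipschitz.

*Step 4: proof of (A.2).* Only countably many points of a subset of $\mathbb R$ are isolated in it from one side. So almost every $s$ is a differentiability point of $X$ and a two-sided accumulation point of some $E_l$. At such a point, if $\dot X(s)\ne0$, both vectors $\pm\dot X(s)/\|\dot X(s)\|$ are limit directions of $C_l$. Therefore $\pm\dot X\in K(X)$, and $\dot X\perp N(X)$, almost everywhere.

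Put $\beta=D_X(-g-\dot X)$. Inequality (A.3) holds locally for every $\epsilon>\kappa$. Dividing it by $s-a$ and letting $a\uparrow s$ gives $\beta\le\kappa(G+\|\dot X\|)$ almost everywhere. When $\dot X\neq0$, taking $v=-\dot X/\|\dot X\|$ in (2.4) gives $\|\dot X\|\le G+\beta$. This also holds when $\dot X=0$. Thus $\beta\le\kappa(2G+\beta)$, which proves (A.2). ∎

The second lemma turns friction into a run that stalls.

**Lemma A.2.** *Let $C$ be closed, and let $z\in C$ have $\kappa(z)>0$. There is $w$ with $D_z(w)\ge\kappa(z)$ such that, for every $\lambda>0$, some run for $\ell_{z+\lambda w}$ converges to $z$. In this run $\|g_k+\xi_k\|\le\lambda$, the errors are bounded, and $\sum\mu_k\xi_k$ converges.*

*Proof.* We first find cycles of small cost that nearly attain $\kappa(z)$. Let $0<\epsilon<\kappa(z)$ and $0<\delta<1/4$. By (3.2), $B(z,\delta)$ contains a cycle whose ratio in (3.2) exceeds $\epsilon$. Each of its pushes has norm less than $2\delta\le\sqrt\delta$.

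If its cost exceeds $\sqrt\delta$, cut it into consecutive chains with costs in $[\sqrt\delta,3\sqrt\delta]$. By sublinearity of $D_z$, one of these chains has ratio greater than $\epsilon$. Restart that chain at its endpoint. This changes its net push and its cost by at most $2\delta$. In either case we obtain a cycle in $B(z,\delta)$ with cost in $(0,4\sqrt\delta]$ and ratio at least $(\epsilon-2\sqrt\delta)/(1+2\sqrt\delta)$.

Let $\epsilon\uparrow\kappa(z)$ and $\delta\downarrow0$, and extract a subsequence. We obtain cycles $\gamma_j$ in $B(z,2^{-j})$, with costs $c_j\in(0,2^{-j}]$ and net pushes $c_jw_j$, and a vector $w$ such that

$$\|w_j-w\|\le2^{-j},\qquad\|w\|\le1,\qquad D_z(w)\ge\kappa(z).$$

In stage $j$ of the run, traverse $\gamma_j$ exactly $\lceil1/c_j\rceil$ times. Restart the first lap at the endpoint of the previous stage. This changes one push by $O(2^{-j})$, so the cost of stage $j$ lies within $O(2^{-j})$ of the interval $[1,2]$. Clearly $x_k\to z$.

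Set $\mu_k=\|e_k\|/\lambda$, so that (S) holds. Define $\xi_k$ by $g_k+\xi_k=-e_k/\mu_k$, with $0/0=0$, where $g_k=x_k-z-\lambda w$. The errors are bounded, and

$$\mu_k\xi_k=\big(\|e_k\|w-e_k\big)-\mu_k(x_k-z).$$

Over an unmodified lap, the first term sums to $c_j(w-w_j)$. Over part of such a lap, its sum has norm at most $2c_j$. The restart and the second term contribute $O(2^{-j})$ in stage $j$. Hence every partial sum of $\mu_k\xi_k$ within stage $j$ is $O(2^{-j})$. The series converges, and (E) holds. ∎

### A.5. Proof of Theorem 4.4

**(a)** Let $X$ be a curve from Lemma A.1. Since $\kappa=0$, (A.2) gives $-g-\dot X\in N(X)$ and $\langle g,\dot X\rangle=-\|\dot X\|^2$. By the chain rule,

$$\ell(X(s))-\ell(X(0))=-\int_0^s\|\dot X\|^2 .$$

If $\ell(X(s))\ge\ell(X(0))$ for some $s>0$, then $X$ is constant on $[0,s]$, and $-g\in N(X(0))$ almost everywhere on this interval. Therefore

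$$\ell(X(s))\ge\ell(X(0))\text{ for some }s>0\quad\Longrightarrow\quad X(0)\text{ is stationary}. \tag{A.5}$$

We finish with the usual level-crossing argument [2, 5]. Suppose $\ell(x_k)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c$ not a stationary value. There are indices $k_j<m_j$, with $k_j\to\infty$, such that

$$\ell(x_{k_j})\le c<\ell(x_i)\quad\text{for }k_j<i\le m_j,\qquad \ell(x_{m_j})\ge c'.$$

Since successive differences vanish, $\ell(x_{k_j})\to c$. By Lemma A.1(i), there is $\tau>0$ with $t_{m_j}-t_{k_j}\ge\tau$ for large $j$.

Extract a convergent subsequence of $x_{k_j}$ and a corresponding curve $X$. Then $\ell(X(s))\ge c=\ell(X(0))$ for $0<s<\min(\tau,\frac13)$. By (A.5), $c$ is a stationary value, a contradiction.

So $\ell(x_k)$ converges, and $\ell$ is constant on $\Omega$. Each point of $\Omega$ is $X(0)$ for a curve $X$ in $\Omega$ given by Lemma A.1. It is stationary by (A.5).

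**(b)** Apply Lemma A.2 with $\lambda=1$ at a point where $\kappa(z)>0$. The run converges to $z$, and $-\nabla\ell_{z+w}(z)=w\notin N(z)$. ∎

### A.6. Proof of Theorem 4.1

**(a)** This follows from Proposition 2.3 and Theorem 4.4(a), because stationary points of a convex problem are optimal.

**(b)** *The map is settling.* Let $(z_i)$ be a limit orbit, and let $B$ be an open ball containing its closure $Z$. For $p,q\in Z$, write $p\rightsquigarrow q$ if, for every $\eta>0$, some chain in $B$ of cost less than $\eta$ starts at $p$ and ends in $B(q,\eta)$. Restarting shows that this relation is transitive and closed. By definition of a limit orbit, $z_i\rightsquigarrow z_{i+1}$.

Let $p$ be a cluster point of $z_i$ as $i\to-\infty$. Then $p\rightsquigarrow z_i$ for every $i$, and hence $p\rightsquigarrow p$.

We construct two runs for $\ell_p$. A prescribed push $e_k$ at a point $x_k\in B$ is realized by any $\mu_k\ge\|e_k\|$, together with $\xi_k=-e_k/\mu_k-(x_k-p)$, where $0/0=0$. These errors are uniformly bounded, and

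$$\mu_k\|\xi_k\|\le\|e_k\|+\mu_k\|x_k-p\|. \tag{A.6}$$

For the first run, choose chains in $B$ from $p$ to $B(p,2^{-j})$ of cost less than $2^{-j}$, for $j\ge1$. Concatenate them by restarting. The total cost is finite. Take $\mu_k=\|e_k\|$, except that we add $1/j$ at the first step of the $j$th chain. Then (S) holds. That first step is taken within $2^{1-j}$ of $p$, so (A.6) gives $\sum\mu_k\|\xi_k\|<\infty$, and (E) holds.

This run has $p$ as a cluster point, so $p\in C$. Thus $p$ is the unique solution for $\ell_p$. By hypothesis, every run for $\ell_p$ converges to $p$.

For the second run, fix $i$ and proceed in stages. In stage $j$, take exact steps of sizes $1/j,1/(j+1),\dots$ until their sum exceeds one and the iterate lies in $B\cap B(p,2^{-j})$. This takes finitely many steps, because the infinite continuation would be a run converging to $p$. Then follow a chain in $B$ of cost less than $2^{1-j}$ to $B(z_i,2^{-j})$, using $\mu_k=\|e_k\|$.

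Again (S) holds, and $\sum\mu_k\|\xi_k\|<\infty$ by (A.6). This run has $z_i$ as a cluster point, so $z_i=p$. We have proved (H2). In particular, $C$ is closed.

*The set is convex.* Let $y_0\notin C$, let $p$ be a nearest point of $C$ to $y_0$, and put $w=(y_0-p)/2$. Then $p$ is the unique nearest point to $p+w$. So an exact run for $\ell_{p+w}$ converges to $p$. For every $\lambda>0$,

$$\mu_k(x_k-p-w)=\frac{\mu_k}{\lambda}\Big((x_k-p-\lambda w)+(\lambda-1)(x_k-p)\Big).$$

The same sequence is therefore a run for $\ell_{p+\lambda w}$, with steps $\mu_k/\lambda$ and errors tending to zero. Hence $p$ is a nearest point to $p+\lambda w$ for every $\lambda>0$.

The rest is the classical argument that suns in Euclidean space are convex. For $x\in C$ we have $2\lambda\langle w,x-p\rangle\le\|x-p\|^2$ for all $\lambda>0$, so $\langle w,x-p\rangle\le0$. This half-space contains $C$ and excludes $y_0$. Thus $C$ is an intersection of half-spaces, which proves (H1).

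*The map is frictionless.* If $\kappa(z)>0$, Lemma A.2 gives a run for $\ell_{z+w}$ converging to $z$, with $w\notin N(z)$. By hypothesis, $z$ is a nearest point to $z+w$. So $w$ is a proximal normal at $z$, a contradiction. This proves (H3).

**(c)** Let $f$ be bounded and $\nabla\ell$ be $L$-Lipschitz. By (E), $\mu_k\xi_k\to0$. Hence

$$\|x_{k+1}\|\le(1-\alpha)(1+L\mu_k)\|x_k\|+O(1).$$

The coefficient tends to $1-\alpha<1$, so the run is bounded. The equivalence now follows from (a) and (b). ∎

### A.7. Proof of Theorem 4.3

The given $G$ satisfies (A.1). Put $\beta=2\kappa G/(1-\kappa)$. Choose a cluster point $p$ farthest from $x^*$, and let $X$ be a curve from Lemma A.1 with $X(0)=p$. Put $\rho(s)=\|X(s)-x^*\|$.

For almost every $s$, we can write $\dot X=-g-\nu-r$ with $\nu\in N(X)$ and $\|r\|\le\beta$. The sum of $\ell$ and the indicator of $C$ is $\sigma$-strongly convex. It has the subgradient $g+\nu$ at $X$, and the subgradient $0$ at $x^*$. Therefore

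$$\tfrac12(\rho^2)'\le-\sigma\rho^2+\beta\rho .$$

If $\rho(0)>\beta/\sigma$, then $\rho(s)>\rho(0)$ for small $s<0$. Since $X(s)\in\Omega$, this contradicts the choice of $p$. The upper bound follows.

For the lower bound, the case $\kappa=0$ is trivial. Let $0\le\kappa_0<\kappa$, and choose $z$ with $\kappa(z)>\kappa_0$. Lemma A.2 gives runs converging to $z$, with $\sigma=1$, $G=\lambda$ and $x^*=P_C(z+\lambda w)$. As $\lambda\downarrow0$, the closed convex sets $(C-z)/\lambda$ increase, and their union is dense in $K(z)$. Hence

$$\frac{\|x^*-z\|}{\lambda}=\big\|P_{(C-z)/\lambda}\,w\big\|\longrightarrow\|P_{K(z)}w\|=D_z(w)>\kappa_0 .$$

For small $\lambda$, the limiting error exceeds $\kappa_0G/\sigma$. ∎
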